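\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Smoothed Analysis of the Least Median of Squares Regression Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
For $n$ observations in general position and $p$ parameters, the least median of squares objective has $\binom{p+\lfloor(n-1)/2\rfloor}{p}$ local minima, and noise does not reduce this number. It is shown that noise nevertheless makes their enumeration unnecessary. The design and the mean responses are arbitrary, every response carries independent Gaussian noise of known standard deviation $\sigma$, and the parameter ranges over a parallelotope on which each fitted value varies by at most $R\sigma$, $R\geq1$. An exact minimizer is then found, with high probability, in an expected number $nR^{p}(p\log nR)^{O(p)}$ of operations on real numbers. The unrestricted problem is solved in the same way, given bounds on the leverage and on the misfit of the means. For fixed $p$ and $R$ the cost is nearly linear in $n$, whereas the known worst-case bounds are of order $n^{p}$. The proof rests on an estimate of the set of nearly optimal fits, which also bounds the number of local minima that compete with the best one.
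\end{abstract}

\section{Introduction}

Rousseeuw's {\it least median of squares\/} (LMS) estimator \cite{Rous84} fits a linear model to data of which almost one half may be outliers. Let $X$ be an $(n\times p)$-matrix with rows $x_{i}^{\top}$, and let $y\in\mathbb{R}^{n}$. For $h=n-k$, put
\begin{equation}\label{e-f}
f_{k}(\theta)=\min_{|I|=h}\;\max_{i\in I}\;|y_{i}-x_{i}^{\top}\theta|,
\qquad\theta\in\mathbb{R}^{p}.
\end{equation}
This is the $h$th smallest absolute residual. The LMS estimate minimizes it for $h=\lfloor n/2\rfloor+1$. We allow any $h$ with $h\geq n/2$ and $h>p$.

Krivulin \cite{Kriv92} found that for data in general position $f_{k}$ has exactly $\binom{p+k}{p}$ local minima; see also \cite{Clar93,Gart01}. For LMS and fixed $p$ this is of order $n^{p}$, and the exact algorithms cost at least as much. Some visit all the minima \cite{Kriv92,Mato95}. The best bounds are $O(n^{2})$ for a line \cite{Edel90} and $O(n^{p}\log n)$ for a hyperplane \cite{Eric06}. Branch and bound methods \cite{Moun07,Bert14} often do better in experiments, and the problem is NP-hard when $p$ is part of the input \cite{Bern05}.

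We ask whether the cost $n^{p}$ persists when the responses are measured with some error. In the spirit of smoothed analysis \cite{Spie04}, let
\begin{equation}\label{e-model}
y=\mu+\sigma\xi,
\end{equation}
where $\xi_{1},\ldots,\xi_{n}$ are independent standard normal variables, $\sigma>0$ is known, and $X$ and $\mu$ are arbitrary and nonrandom. The vector $\mu$ is unknown. It need not follow any linear model, and it may contain outliers or several competing structures. By Krivulin's formula, the noise removes none of the local minima. We show that it leaves very few of them in competition.

Call a parallelotope $\Theta\subset\mathbb{R}^{p}$ a {\it box}, and define its {\it width\/} as the maximum of $\|X(\theta-\theta')\|_{\infty}$ over $\theta,\theta'\in\Theta$. For a nonrandom box of width at most $R\sigma$, $R\geq1$, we prove the following under (\ref{e-model}).
\begin{itemize}
\item The expected number of strict local minima of $f_{k}$ in $\Theta$ with value below $\min_{\Theta}f_{k-t}$ is at most $(Rt^{2})^{p}(p\log nR)^{O(p)}$ for $1\leq t\leq k$ (Theorem~\ref{t-count}).
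\item An exact minimizer of $f_{k}$ over $\Theta$ can be found, with high probability, in expected time $nR^{p}(p\log nR)^{O(p)}$ (Theorem~\ref{t-box}).
\end{itemize}
The box can be dispensed with if the leverage of the design and the misfit of $h$ of the means are bounded (Theorem~\ref{t-global}). In particular, let arbitrary points of the unit ball be perturbed in all coordinates, with $\sigma\leq1$. Their exact LMS hyperplane is then found, with high probability, in expected time $n\sigma^{-2p}(p\log(n/\sigma))^{O(p)}$ (Corollary~\ref{c-smooth}).

Thus, for polylogarithmic $R$, the time is nearly linear in every fixed dimension, and it stays polynomial up to $p=O(\log n/\log\log n)$. No uniqueness or curvature of a population minimum is assumed. The algorithm gives no certificate of optimality, and the constant in $O(p)$ is too large for practical use. Time means the number of arithmetic operations, comparisons, square roots and roundings on real numbers.

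Several earlier ideas lie behind the proof. The LMS objective has a Brownian-like local limit \cite{Kim90}. A Brownian path has few near-optimal points, which makes it easy to optimize \cite{Gril18}. Noise isolates the optimum of many discrete problems \cite{Beie06}. Small deformations of a sample with bounded likelihood ratio are a known way to prove anticoncentration \cite{Chat19}. Here we use a deformation that can move the optimum close to any given near-optimal fit.

Section~2 represents the problem locally, and Section~3 contains the main estimate. Competitive local minima are counted in Section~4. The algorithms are given in Section~5.

\section{A Local Representation of the Problem}

Throughout, $L$ is an integer with $L\geq C_{0}p\log n$, where $C_{0}$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. An event is {\it negligible\/} if its probability is at most $e^{-cL^{2}}$ for an absolute $c>0$. A union of $e^{O(L\log L)}$ negligible events is negligible, and $(nL)^{O(p)}$ is such a number. For the same reason, a quantity bounded by $(nL)^{O(p)}$ contributes $O(1)$ to an expectation on a negligible event. The case $n<L^{2}$ will be handled by enumeration, so in this section and the next we assume $n\geq L^{2}$.

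Put $\omega=\sigma L^{-6}$. A nonrandom box $K$ of width at most $\omega/8$ is called {\it small}. Translating $\theta$ only changes $\mu$, so we take $K$ to be centered at the origin. Then $|x_{i}^{\top}\theta|\leq\omega/16$ on $K$.

Given a level $\rho_{0}\geq2\omega$, label observation $i$ as {\it inner\/} if $|y_{i}|<\rho_{0}-\omega$, as {\it outer\/} if $|y_{i}|>\rho_{0}+\omega$, and as {\it marginal\/} otherwise. The label of a marginal observation includes the sign $\varepsilon_{i}$ of $y_{i}$. Number the marginal observations $1,\ldots,m$, let $h'$ be $h$ minus the number of inner ones, and set
\[
Y_{i}=(|y_{i}|-\rho_{0})/\omega,\qquad a_{i}=\varepsilon_{i}x_{i}/\omega .
\]
For a point $v=(\theta,u)\in\mathbb{R}^{p+1}$, call $u$ its {\it height}. Let $\bm{e}=(0,1)$ be the vertical unit vector, and define
\begin{gather*}
\ell_{i}(v)=u+a_{i}^{\top}\theta,\qquad
N(v)=\#\{i\leq m:\;Y_{i}\leq\ell_{i}(v)\},\\
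V=K\times[-1/4,1/4],\qquad V_{0}=K\times[-1/8,1/8].
\end{gather*}
Note that $|\ell_{i}|\leq5/16$ on $V$. For $v\in V$, the absolute residuals of inner observations are strictly below $\rho_{0}+\omega u$, and those of outer ones are strictly above it. The marginal residuals keep their signs. Therefore
\begin{equation}\label{e-rep}
\#\{i\leq n:\;|y_{i}-x_{i}^{\top}\theta|\leq\rho_{0}+\omega u\}=h-h'+N(v),
\qquad v\in V.
\end{equation}

The {\it working level\/} is the multiple of $\omega/8$ nearest to $f_{k}(0)$. At this level $|f_{k}-\rho_{0}|\leq\omega/8$ on $K$. Minimizing $f_{k}$ over $K$ then amounts to finding a lowest point of $\{v\in V:N(v)\geq h'\}$, and such a point lies in $V_{0}$.

A {\it reduced problem\/} consists of a box $K$ centered at the origin, an integer $h'$, vectors $a_{1},\ldots,a_{m}$ with $1\leq m\leq n$ and $|a_{i}^{\top}\theta|\leq1/16$ on $K$, all nonrandom, and independent variables $Y_{i}\in[-1,1]$ with densities
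\begin{equation}\label{e-dens}
g_{i}(z)\propto\exp(-\alpha_{i}z-\beta z^{2}),\qquad|\alpha_{i}|,|\beta|\leq L^{-4}.
\end{equation}
In particular, $g_{i}=1/2+O(L^{-4})$.

\begin{lemma}\label{l-rep}
There is an event $\mathcal{G}$ with negligible complement on which the working level is at least $2\omega$, and which has the following property. Let $Z\geq0$ be a function of $(K,h',a,Y)$ whose expectation is at most $A$ in every reduced problem. Then, at the working level, $\mathsf{E}[Z\,1_{\mathcal{G}}]=O(L^{7}A)$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be the event that $\|\xi\|_{\infty}\leq L$ and $f_{k}(0)>3\omega$. The second condition fails with probability at most $2^{n}(3\omega/\sigma)^{n/2}\leq e^{-n}$, so the complement of $\mathcal{G}$ is negligible. On $\mathcal{G}$, the value $f_{k}(0)$ is within $L\sigma$ of its value for $y=\mu$. Hence the working level belongs to a nonrandom set of $O(L^{7})$ levels, each at least $2\omega$.

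Fix one of these levels and condition on the labels. The $Y_{i}$ are then independent, with densities on $[-1,1]$ proportional to $\exp(-(\zeta_{i}+L^{-6}z)^{2}/2)$, where $\zeta_{i}=(\rho_{0}-\varepsilon_{i}\mu_{i})/\sigma$. Since $\varepsilon_{i}\xi_{i}=\zeta_{i}+L^{-6}Y_{i}$, every labelling compatible with $\mathcal{G}$ has $|\zeta_{i}|\leq L+1$ for all marginal $i$, and so satisfies (\ref{e-dens}). At the working level $m\geq1$. It remains to average over these labellings and to sum over the levels.
\end{proof}

Consequently, expectation bounds of the form $L^{O(p)}$, and the property of being negligible, pass from reduced problems to the working level.

\section{An Analysis of the Reduced Problem}

In this section a reduced problem is fixed. We begin with a uniform estimate for counts in moving intervals.

\begin{lemma}\label{l-unif}
Let $\phi_{i}^{-}\leq\phi_{i}^{+}$ be nonrandom $2$-Lipschitz functions from $[-5/16,5/16]$ to $[-1,1]$. Let $\lambda(v)$ be the total length of the intervals $I_{i}(v)=(\phi_{i}^{-}(\ell_{i}(v)),\phi_{i}^{+}(\ell_{i}(v))]$. Suppose that $\lambda\leq\Lambda$ on $V$, where $\Lambda\geq L^{2}$. Then, outside a negligible event, for all $v\in V$,
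\[
\#\{i:Y_{i}\in I_{i}(v)\}=\lambda(v)/2+O(L^{-4}\Lambda+L\sqrt{\Lambda}).
\]
\end{lemma}

\begin{proof}
For fixed $v$ the count has mean $\lambda(v)/2+O(L^{-4}\Lambda)$ and variance at most $\Lambda$, so the estimate follows from Bernstein's inequality. Cut every edge of $V$ into $(nL)^{3}$ equal parts, and apply this at one point of each of the $(nL)^{O(p)}$ pieces. Within a piece every $\ell_{i}$ varies by at most $(nL)^{-3}$. The count therefore changes by at most the number of $Y_{i}$ within $1/n$ of an endpoint of $I_{i}$ at the chosen point. That number has mean at most $4$, and exceeds $L^{2}$ only on a negligible event.
\end{proof}

Since the vectors $a_{i}$ are arbitrary, we need coordinates adapted to them. We use well-conditioned bases \cite{Dasg09,Clar16}: an $(m\times d)$-matrix can be factored deterministically, in $O(md^{O(1)}\log2m)$ operations, as $UT$, where $U$ has at most $d$ columns, $\sum_{ij}|U_{ij}|=O(d^{2})$, and $\|z\|_{\infty}\leq\|Uz\|_{1}$ for all $z$. Apply this to the matrix of the forms $\ell_{i}$, with $d=p+1$. Put $w_{i}=\sum_{j}|U_{ij}|$ and $\|v\|_{T}=\|Tv\|_{\infty}$. The seminorm $\|\cdot\|_{T}$ satisfies
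\begin{equation}\label{e-basis}
|\ell_{i}(v)|\leq w_{i}\|v\|_{T},\qquad
\|v\|_{T}\leq\sum_{i}|\ell_{i}(v)|,\qquad
\sum_{i}w_{i}\leq L^{3}.
\end{equation}

Let $r\geq1$ be a power of two. Each closed cube $C$ of the standard grid of side $r$ defines an {\it $r$-cell\/} $Q=V_{0}\cap T^{-1}C$, provided this set is nonempty. Since $\|v\|_{T}<m$ on $V$, there are at most $(2m+2)^{p+1}$ cells. Let $v_{Q}$ be the lexicographically least point of $Q$, and put
\[
J_{i}(Q)=\bigl\{z\in[-1/2,1/2]:\;|z-\ell_{i}(v_{Q})|\leq w_{i}r+1/n\bigr\}.
\]
The interval $J_{i}(Q)$ contains $\ell_{i}(Q)$ and has length between $1/n$ and $1$. The lengths add up to at most $3L^{3}r$. By Chernoff's bound, outside a negligible event, every $r$-cell satisfies
\begin{equation}\label{e-cross}
\#\{i:Y_{i}\in J_{i}(Q)\}\leq L^{4}r.
\end{equation}

Call a point $v\in V_{0}$ {\it $t$-competitive\/} if $N(v)\geq h'-t$, and $N(v')<h'+t$ for every $v'\in V$ that is not higher than $v$. The property becomes weaker as $t$ grows. The next lemma is the main estimate of the paper.

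\begin{lemma}\label{l-main}
The expected number of $r$-cells that contain an $L^{6}\sqrt{r}$-competitive point is at most $L^{O(p)}$.
\end{lemma}

\begin{proof}
We show that if a cell contains a competitive point, then a slight deformation of the sample moves the optimum close to this cell. The deformation changes probabilities by a bounded factor, and the optimum is close to few cells at a time. Set
\begin{gather*}
t=L^{6}\sqrt{r},\qquad s=L^{18}r,\qquad\eta=16t/s\leq16L^{-12},\\
b_{i}=\min(w_{i}s,5/8),\qquad b=\sum_{i}b_{i}\leq L^{3}s .
\end{gather*}
Fix an $r$-cell $Q$, and for $v\in V$ let
\[
\Delta(v)=\sum_{i}\min\bigl(|\ell_{i}(v-v_{Q})|,b_{i}\bigr).
\]
We claim that
\begin{equation}\label{e-far}
\|v-v_{Q}\|_{T}\geq s\quad\mbox{implies}\quad\Delta(v)\geq s .
\end{equation}
Indeed, shrink $v-v_{Q}$ to a vector $\delta$ with $\|\delta\|_{T}=s$. Then $|\ell_{i}(\delta)|\leq w_{i}s$ and $|\ell_{i}(\delta)|\leq|\ell_{i}(v-v_{Q})|\leq5/8$. Hence $\Delta(v)\geq\sum_{i}|\ell_{i}(\delta)|\geq s$ by (\ref{e-basis}).

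If $b<s$, then (\ref{e-far}) shows that all of $V$ is within distance $s$ of $v_{Q}$. There are then at most $(2s/r+2)^{p+1}=L^{O(p)}$ cells altogether. So assume $b\geq s$, and put $\tau=\eta(b-s/2)/m$. We have $0<\tau\leq\eta\leq1/8$.

{\it The deformation.} Let
\[
\Phi_{i}(z)=z+\eta\max\bigl(b_{i}-|z-\ell_{i}(v_{Q})|,\,0\bigr).
\]
This is an increasing bijection of $[-1,1]$, equal to the identity outside an interval of length $2b_{i}$. Put $Y_{i}'=\Phi_{i}^{-1}(Y_{i})$, and let $N'$ be the counting function of $Y'$.

The difference $N'(v)-N(v)$ counts the $Y_{i}$ in the intervals $(\ell_{i}(v),\Phi_{i}(\ell_{i}(v))]$, whose total length is $\eta(b-\Delta(v))$. The difference $N(v+\tau\bm{e})-N(v)$ counts those in intervals of total length $\eta(b-s/2)$. Apply Lemma~\ref{l-unif} to both with $\Lambda=16L^{3}t$. Since $t\geq L^{6}$, the error is $O(t/\sqrt{L})$. Thus, outside a negligible event,
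\begin{equation}\label{e-gain}
\Bigl|N'(v)-N(v+\tau\bm{e})-\frac{\eta}{2}\Bigl(\frac{s}{2}-\Delta(v)\Bigr)\Bigr|\leq t
\qquad\mbox{for all }v\in V.
\end{equation}

{\it The new optimum.} Let $\mathcal{E}_{Q}$ be the set of samples for which $\{v\in V:N(v)\geq h'\}$ is nonempty and all its lowest points are within distance $s$ of $v_{Q}$. Suppose that (\ref{e-gain}) holds and that $Q$ contains a $t$-competitive point $\bar{v}$. We show that $Y'\in\mathcal{E}_{Q}$.

The point $\bar{v}-\tau\bm{e}$ lies in $V$, and $\Delta(\bar{v}-\tau\bm{e})\leq L^{3}r+\eta b\leq s/8$. As $\eta s=16t$, inequality (\ref{e-gain}) gives
\[
N'(\bar{v}-\tau\bm{e})\geq N(\bar{v})+3t-t\geq h'.
\]
Now let $v\in V$ be not higher than $\bar{v}-\tau\bm{e}$, with $\|v-v_{Q}\|_{T}\geq s$. Then $v+\tau\bm{e}$ lies in $V$ and is not higher than $\bar{v}$. By (\ref{e-far}) and (\ref{e-gain}),
\[
N'(v)\leq N(v+\tau\bm{e})-4t+t<h'.
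\]
The two inequalities prove that $Y'\in\mathcal{E}_{Q}$.

{\it The change of measure.} Put $q_{i}(z)=g_{i}(\Phi_{i}^{-1}(z))\,(\Phi_{i}^{-1})'(z)/g_{i}(z)$. For a measurable set $\mathcal{A}$ of samples, a change of variables yields
\begin{equation}\label{e-change}
\mathsf{P}(Y\in\Phi^{-1}\mathcal{A})
=\mathsf{E}\Bigl[1_{\mathcal{A}}(Y)\prod_{i}q_{i}(Y_{i})\Bigr],
\end{equation}
where $\Phi$ acts coordinatewise. We have $\mathsf{E}q_{i}(Y_{i})=1$ and $|q_{i}-1|=O(\eta)$. Moreover, $q_{i}(Y_{i})\neq1$ with probability at most $2b_{i}$. Hence the terms of $\sum_{i}\log q_{i}(Y_{i})$ are $O(\eta)$, and both its mean and its variance are $O(\eta^{2}b)$. Here
\[
\eta^{2}b\leq256L^{3}t^{2}/s=256L^{-3}.
\]
By Bernstein's inequality, $\prod_{i}q_{i}(Y_{i})\geq1/2$ outside a negligible event.

Let $\mathcal{A}$ consist of the samples for which this inequality and (\ref{e-gain}) hold, and $Q$ contains a $t$-competitive point. We have shown that $\Phi^{-1}\mathcal{A}\subset\mathcal{E}_{Q}$. By (\ref{e-change}),
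\[
\mathsf{P}(Q\mbox{ contains a }t\mbox{-competitive point})
\leq2\,\mathsf{P}(Y\in\mathcal{E}_{Q})+e^{-cL^{2}}.
\]
A ball of radius $s$ meets at most $(2s/r+2)^{p+1}=L^{O(p)}$ grid cubes, so no sample belongs to more of the sets $\mathcal{E}_{Q}$ than this. Summation over $Q$ completes the proof.
\end{proof}

\section{The Number of Competitive Local Minima}

Inside a cell, we count minima by Krivulin's formula. The next lemma puts it in a form valid for all data, with no restriction on $h$.

\begin{lemma}\label{l-kriv}
If $h>p$, the function (\ref{e-f}) has at most $\binom{p+k}{p}$ strict local minima. If $1\leq h\leq p$, it has none with a positive value.
\end{lemma}

\begin{proof}
A strict local minimum of $f_{k}$ is the unique minimizer of the convex function $\max_{i\in I}|y_{i}-x_{i}^{\top}\theta|$ for some $I$ with $|I|=h$. If $h\leq p$, uniqueness forces the rows in $I$ to form a basis, and then the minimum is zero.

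Let $h>p$. Any finitely many strict local minima give rise to as many distinct local minima after a small perturbation of the data. We may therefore assume general position, where the count is that of \cite{Kriv92}. We recall a short proof in the manner of \cite{Gart01}.

For a $(p+1)$-set $B$, let $O_{B}$ be the set of observations whose absolute residuals at the Chebyshev fit of $B$ exceed those in $B$. Each $I$ with $|I|>p$ contains exactly one $B$ such that $I\cap O_{B}=\emptyset$, and has the same fit as $B$. Include each index in $I$ independently with probability $q$. Then
\[
\sum_{B}q^{p+1}(1-q)^{|O_{B}|}=\mathsf{P}(|I|>p)
=\sum_{j=0}^{n-p-1}\binom{p+j}{p}q^{p+1}(1-q)^{j}.
\]
Thus $|O_{B}|=k$ for exactly $\binom{p+k}{p}$ sets $B$. A local minimum of $f_{k}$ is the fit of some $B$ with $|O_{B}|\leq k$. If $|O_{B}|<k$, one can also discard an element of $B$ and decrease $f_{k}$ locally. Hence $|O_{B}|=k$.
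\end{proof}

We measure the quality of a local minimum in numbers of observations, by asking whether it is better than every fit that retains $t$ observations more.

\begin{theorem}\label{t-count}
Let $y$ follow (\ref{e-model}), let $\Theta$ be a nonrandom box of width at most $R\sigma$, $R\geq1$, and let $1\leq t\leq k$. The expected number of strict local minima $\theta\in\Theta$ of $f_{k}$ with $f_{k}(\theta)<\min_{\Theta}f_{k-t}$ is at most
\[
(Rt^{2})^{p}\,(p\log nR)^{O(p)}.
\]
\end{theorem}

\begin{proof}
Take $L=\lceil C_{0}p\log nR\rceil$. By Lemma~\ref{l-kriv}, the number in question never exceeds $n^{p}$. This settles the case $n<L^{2}$ and allows us to ignore negligible events. Divide $\Theta$ into $\lceil8RL^{6}\rceil^{p}$ small boxes. It suffices to obtain the bound $t^{2p}L^{O(p)}$ for each of them.

Consider a small box $K$ at its working level. To a minimum $\theta\in K$ of the stated kind, assign the point $v=(\theta,(f_{k}(\theta)-\rho_{0})/\omega)\in V_{0}$. By (\ref{e-rep}), this point is $t$-competitive. Choose a power of two $r$ with $t^{2}\leq r<2t^{2}$. By Lemmas~\ref{l-rep} and~\ref{l-main}, the expected number of $r$-cells containing such points is at most $L^{O(p)}$.

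Fix a cell $Q$, and let $S$ be the set of marginal observations with $Y_{i}\in J_{i}(Q)$. By (\ref{e-cross}), we may assume $|S|\leq L^{4}r$. The absolute residual of any observation outside $S$ is either strictly below $\rho_{0}+\omega u$ throughout $Q$, or strictly above it throughout $Q$. Hence, near each minimum assigned to $Q$, the function $f_{k}$ coincides with an order statistic of the absolute residuals in $S$, whose rank depends only on $Q$. Its value there is positive. Lemma~\ref{l-kriv}, applied to $S$, bounds the number of these minima by $\binom{p+j}{p}$ for some $j<|S|$. This is at most $|S|^{p}\leq(2L^{4}t^{2})^{p}$.
\end{proof}

\section{Applications to Exact Computation}

Lemma~\ref{l-main} suggests refining only those cells that contain competitive points. To recognize them, we must know $N$ on an $r$-cell to within about $\sqrt{r}$. A single value of $N$ does not suffice, since its mean, which depends on the unknown $\mu$, may vary by about $r$ across the cell. We therefore replace $N$ by a polynomial computed from the data.

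\paragraph*{Polynomial approximation.}
Let $D$ be a power of two with $L\leq D<2L$. For an $r$-cell $Q$, let $P_{i}$ be the polynomial of degree less than $D$ that interpolates the function $z\mapsto1\{Y_{i}\leq z\}$ at the $D$ Chebyshev nodes of $J_{i}(Q)$. Define
\[
\widetilde{N}_{Q}(v)=\sum_{i}P_{i}(\ell_{i}(v)),\qquad\gamma_{r}=L^{3}\sqrt{r}.
\]

\begin{lemma}\label{l-poly}
In a reduced problem with $n\geq L^{2}$, outside a negligible event, $|\widetilde{N}_{Q}-N|\leq\gamma_{r}$ on $Q$ for every $r$-cell $Q$.
\end{lemma}

\begin{proof}
We use classical facts on Chebyshev interpolation \cite{Rivl90}. The Lebesgue constant is $O(\log D)$, so $|P_{i}|=O(\log L)$ on $J_{i}=J_{i}(Q)$. Fix $z\in J_{i}$. The difference $P_{i}(z)-1\{Y_{i}\leq z\}$ vanishes unless $Y_{i}\in J_{i}$. Its expectation is the interpolation error of the distribution function $G_{i}$ of $Y_{i}$, which is at most $2(|J_{i}|/4)^{D}\max_{J_{i}}|G_{i}^{(D)}|/D!$. By (\ref{e-dens}), $G_{i}$ extends from $[-1,1]$ to an entire function that is $O(1)$ on the disc $|z|\leq2$. Cauchy's estimate shows that the error is $O(4^{-D})=O(1/n)$.

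For fixed $v\in Q$, the difference $\widetilde{N}_{Q}(v)-N(v)$ is thus a sum of independent terms of size $O(\log L)$, with mean $O(1)$ and variance $O(L^{3}r\log^{2}L)$. By Bernstein's inequality, it is $O(L^{5/2}\sqrt{r}\log L)$ outside a negligible event.

Apply this at one point of $Q$ in every piece from the proof of Lemma~\ref{l-unif} that meets $Q$. As in that proof, $N$ varies by $O(L^{2})$ within a piece. Markov's inequality for polynomials gives $|P_{i}'|=O(nL^{2}\log L)$ on $J_{i}$, so $\widetilde{N}_{Q}$ varies by $O(1)$ on the part of $Q$ in a piece. The total is at most $\gamma_{r}$ for large $L$. A union bound over the cells ends the proof.
\end{proof}

\paragraph*{Algorithm for a small box.}
If $n<L^{2}$, enumerate the vertices formed by the hyperplanes $\rho=\pm(y_{i}-x_{i}^{\top}\theta)$ and the facets of $K\times\mathbb{R}$, and take the best one over $K$. Otherwise pass to the working level, and give up if it is below $2\omega$. If $m<L^{7}$, enumerate the vertices formed by the hyperplanes $\ell_{i}(v)=Y_{i}$ and the facets of $V_{0}$. In the remaining case, let $r$ be the power of two with $m\leq r<2m$. Start with the list of all $r$-cells, of which there are at most $2^{p+1}$.
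\begin{enumerate}
\item For each listed cell $Q$, find the least multiple $u_{Q}$ of $1/m$ such that some $v\in Q$ of height at most $u_{Q}$ has $\widetilde{N}_{Q}(v)\geq h'-\gamma_{r}$. Discard $Q$ if there is none.
\item Keep only the cells with $u_{Q}\leq\min_{Q'}u_{Q'}+9\gamma_{r}/m$.
\item If $r>1$, replace the kept cells by their $(r/2)$-subcells, halve $r$, and return to Step~1.
\item For each kept $1$-cell $Q$, enumerate the vertices in $Q$ formed by its defining hyperplanes and the hyperplanes $\ell_{i}(v)=Y_{i}$ with $Y_{i}\in J_{i}(Q)$. Among all these vertices $(\theta,u)$, return a $\theta$ with the least $f_{k}(\theta)$.
\end{enumerate}

\begin{lemma}\label{l-alg}
Under (\ref{e-model}), the algorithm returns a minimizer of $f_{k}$ over the small box $K$, except on a negligible event. Its time is always at most $(nL)^{O(p)}$, and its expected time is at most $nL^{O(p)}$.
\end{lemma}

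\begin{proof}
The two enumerations at the start involve $L^{O(p)}$ vertices, so consider the main case. Expanding $\widetilde{N}_{Q}$ in monomials takes $mL^{O(p)}$ operations. The solvability of $O(p)$ polynomial inequalities of degree at most $D$ in $p+1$ real variables can be decided in $(pD)^{O(p)}$ operations \cite{Rene92}. With bisection on the height, Step~1 therefore costs $nL^{O(p)}$ per cell. This gives the worst-case bound. Under (\ref{e-cross}), Step~4 also costs $nL^{O(p)}$ per cell.

Write $\gamma=\gamma_{r}$. Since $m\geq L^{7}$ and $r<2m$, we have $11\gamma/m\leq1/8$. Since $\gamma\geq L^{3}$, Lemma~\ref{l-unif} shows that, outside a negligible event, for all $v\in V$,
\begin{equation}\label{e-vert}
N\Bigl(v+\frac{8\gamma}{m}\bm{e}\Bigr)\geq N(v)+2\gamma,\qquad
N\Bigl(v+\frac{11\gamma}{m}\bm{e}\Bigr)\leq N(v)+6\gamma .
\end{equation}
By Lemma~\ref{l-rep}, we may assume that (\ref{e-cross}), (\ref{e-vert}) and the conclusion of Lemma~\ref{l-poly} hold at the working level for all the $O(\log n)$ values of $r$.

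Let $v^{*}\in V_{0}$ be a lowest point of $\{v\in V:N(v)\geq h'\}$, and let $u^{*}$ be its height. Suppose that a listed cell $Q^{*}$ contains $v^{*}$. Then $u_{Q^{*}}<u^{*}+1/m$. Every cell $Q$ that survives Step~1 contains a point $\bar{v}$ of height at most $u_{Q}$ with $N(\bar{v})\geq h'-2\gamma$. The first inequality in (\ref{e-vert}) gives $u^{*}\leq u_{Q}+8\gamma/m$. Hence $Q^{*}$ is kept in Step~2, and by induction $v^{*}$ lies in a cell that reaches Step~4. The part of this cell where $N\geq h'$ is a union of polytopes bounded by the hyperplanes used in that step. One of its lowest points is an enumerated vertex, so the answer is correct.

Now let $Q$ be any cell kept in Step~2. Its point $\bar{v}$ has height less than $u^{*}+10\gamma/m$. For every $\theta\in K$ we have $N(\theta,u^{*}-\gamma/m)<h'$. The second inequality in (\ref{e-vert}) then gives $N(\theta,u^{*}+10\gamma/m)<h'+6\gamma$. Thus $\bar{v}$ is $6\gamma$-competitive, and $6\gamma\leq L^{6}\sqrt{r}$. By Lemmas~\ref{l-rep} and~\ref{l-main}, the expected number of cells kept at each scale is at most $L^{O(p)}$. Each has at most $2^{p+1}$ subcells, and the bound on the expected time follows.
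\end{proof}

\begin{theorem}\label{t-box}
Let $y$ follow (\ref{e-model}), and let $\Theta$ be a nonrandom box of width at most $R\sigma$, $R\geq1$. Given $X,y,k,\sigma,R$ and $\Theta$, a deterministic algorithm returns an exact minimizer of $f_{k}$ over $\Theta$ with probability at least $1-n^{-2p}$ over the noise. Its expected time is at most
\[
nR^{p}(p\log nR)^{O(p)}.
\]
\end{theorem}

\begin{proof}
Take $L=\lceil C_{0}p\log nR\rceil$ and divide $\Theta$ into $\lceil8RL^{6}\rceil^{p}$ small boxes. Apply Lemma~\ref{l-alg} to each, and return the best answer. The number of boxes is $e^{O(L\log L)}$, so failure in any of them is negligible. For large $C_{0}$, its probability is at most $n^{-2p}$.
\end{proof}

\paragraph*{The unrestricted problem.}
Say that the design is {\it $\kappa$-balanced\/} if, for each $\delta\neq0$, at most $n/4$ indices satisfy $|x_{i}^{\top}\delta|\leq\|X\delta\|_{\infty}/\kappa$. This is a bound on leverage that does not depend on the parametrization.

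\begin{theorem}\label{t-global}
Let $y$ follow (\ref{e-model}). Suppose that $X$ is $\kappa$-balanced and that some $\theta$ satisfies $|\mu_{i}-x_{i}^{\top}\theta|\leq\Gamma\sigma$ for at least $h$ indices. Put $R=\kappa(1+\Gamma)$. Given $X,y,k,\sigma,\kappa$ and $\Gamma$, a randomized algorithm returns an exact minimizer of $f_{k}$ over $\mathbb{R}^{p}$ with probability at least $1-n^{-2p}$. Its expected time is at most $nR^{p}(p\log nR)^{O(p)}$. For any inputs $\kappa\geq1$ and $\Gamma\geq0$, the time bound holds even if the two suppositions fail.
\end{theorem}

\begin{proof}
Take $L=\lceil C_{0}p\log nR\rceil$. Draw $L^{2}$ indices uniformly and independently of the noise. Call a $p$-subset $B$ of them {\it good\/} if the submatrix $X_{B}$ is invertible and $\|X\delta\|_{\infty}\leq\kappa p\|X_{B}\delta\|_{\infty}$ for all $\delta$. This is checked on the rows of $XX_{B}^{-1}$. For a good $B$, the preimages under $X_{B}$ of the grid cubes of side $\omega/(8\kappa p)$ are small boxes. Apply Lemma~\ref{l-alg} to those that meet the set
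\begin{equation}\label{e-region}
\{\theta:\;\|X_{B}\theta-y_{B}\|_{\infty}\leq(\Gamma+L)\sigma\}.
\end{equation}
Do this for every good $B$, and return the best answer.

At most $R^{p}L^{O(p)}$ boxes are processed. Condition on the drawn indices. If $\|\xi\|_{\infty}\leq L$, every processed box meets one of the sets $\{\|X_{B}\theta-\mu_{B}\|_{\infty}\leq(\Gamma+2L)\sigma\}$. It thus belongs to a family of $R^{p}L^{O(p)}$ boxes that does not depend on the noise. Summing over this family proves the time bound, and shows that failure in any processed box is negligible.

It remains to show that a global minimizer $\hat{\theta}$ lies in one of the sets (\ref{e-region}). If $\|\xi\|_{\infty}\leq L$, then $f_{k}(\hat{\theta})\leq(\Gamma+L)\sigma$. Let $I$ index the $h$ smallest absolute residuals at $\hat{\theta}$. For each $\delta\neq0$, the set
\[
\{i\in I:\;|x_{i}^{\top}\delta|>\|X\delta\|_{\infty}/\kappa\}
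\]
has at least $n/4$ elements. These sets form a family of VC dimension $O(p)$. By the $\varepsilon$-net theorem \cite{Blum89}, the drawn indices miss one of them with probability at most $L^{O(p)}2^{-L^{2}/8}$, which is negligible.

If none is missed, the drawn rows that belong to $I$ span $\mathbb{R}^{p}$. Choose $B$ among them to maximize $|\det X_{B}|$. By Cramer's rule, each of these rows is a combination of the rows of $X_{B}$ with coefficients in $[-1,1]$. Hence $\|X\delta\|_{\infty}/\kappa\leq p\|X_{B}\delta\|_{\infty}$, and $B$ is good. Since $B\subset I$, the point $\hat{\theta}$ lies in (\ref{e-region}).
\end{proof}

The linear model with Gaussian errors, in which up to $k$ of the means are shifted by arbitrary amounts, is the case $\Gamma=0$.

\paragraph*{Perturbation of all coordinates.}
When the regressors are perturbed too, the design is balanced automatically.

\begin{corollary}\label{c-smooth}
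Let $0<\sigma\leq1$. Let the points $(z_{i},y_{i})\in\mathbb{R}^{p}$ arise from arbitrary points of the Euclidean unit ball by adding independent $N(0,\sigma^{2})$ noise to every coordinate, and let $x_{i}=(1,z_{i})$. An exact LMS estimate can be found with probability at least $1-1/n$, in expected time at most $n\sigma^{-2p}(p\log(n/\sigma))^{O(p)}$.
\end{corollary}

\begin{proof}
If $n<C_{0}p$, solve the Chebyshev problems for all $h$-subsets in time $2^{O(p)}$. Otherwise put $A=1+\sqrt{p}+\sqrt{6\log n}$. With probability at least $1-n^{-2}$, all $\|z_{i}\|_{2}\leq A$.

For $\delta=(\delta_{1},\delta')$ with $\delta'\neq0$, each inequality $|x_{i}^{\top}\delta|\leq\sigma\|\delta'\|_{2}/10$ holds with probability at most $0.08$. Slabs have VC dimension $O(p)$. By symmetrization and the bounded differences inequality, with probability $1-e^{-cn}$ there is no $\delta$ for which more than $n/4$ of these inequalities hold.

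Suppose both events occur. If $|\delta_{1}|\leq2A\|\delta'\|_{2}$, then $\|X\delta\|_{\infty}\leq3A\|\delta'\|_{2}$. Otherwise every $|x_{i}^{\top}\delta|$ exceeds $\|X\delta\|_{\infty}/3$. So $X$ is $\kappa$-balanced with $\kappa=30A/\sigma$. Condition on $X$, and apply Theorem~\ref{t-global} with $\theta=0$ and $\Gamma=1/\sigma$.
\end{proof}

We note finally that a time bound independent of $R$ in Theorem~\ref{t-box} would be a worst-case bound. Indeed, for sufficiently small $\sigma$, an optimal $h$-subset for $y$ is with high probability optimal for $\mu$. Our results make no claim about that limit, where the bounds of order $n^{p}$ remain the best known.

\end{document}
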